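# Exponential Lower Bounds and a Nearly Matching Upper Bound for Volumetric Barrier Decomposition in Stochastic Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhao [17] and Mehrotra and Özevin [11] have shown that logarithmic barrier decomposition solves two-stage stochastic linear programs (SLP's) and stochastic semidefinite programs (SSDP's) in polynomially many Newton steps. Ariyawansa and Zhu [6] have proposed a volumetric counterpart, with bounds proportional to $\ln(\mu^0/\epsilon)$ for reducing the barrier parameter from $\mu^0$ to $\epsilon$. We show that these bounds do not hold, and we determine what can replace them. We construct SLP's with $n+1$ first-stage variables, $2n$ realizations and $O(n)$-bit coefficients on which every method that keeps the second-stage slacks below a constant multiple of their central values needs $\Omega(2^n)$ steps to divide the barrier parameter by ten. Conversely, for SSDP's with a bounded first stage and complete recourse, a short step algorithm started near the central path needs a number of steps proportional to $\ln(\mu^0/\epsilon)+\sqrt{\Lambda/\epsilon}$, where $\Lambda$ measures the cost of recourse. The examples show that the exponent $1/2$ is the best possible for such methods. Finally, we give a fixed SSDP with two first-stage variables on which every feasible sequence of Newton steps, with bounded step sizes and barrier parameters below a fixed threshold, converges at best sublinearly.

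**AMS Subject Classifications:** 90C15, 90C22, 90C51, 90C60

**Keywords:** Stochastic semidefinite programming, volumetric barrier, decomposition, path following, lower bounds

## 1 Introduction

Zhao [17] has analyzed a decomposition algorithm for two-stage stochastic linear programs (SLP's) in which each recourse function is smoothed by a logarithmic barrier. Mehrotra and Özevin [11] have done the same for stochastic semidefinite programs (SSDP's). Ariyawansa and Zhu [6] have smoothed each recourse function instead by the volumetric barrier of Vaidya [15] and Anstreicher [5], formed in the second-stage variables only. The approach has since been carried to other problem classes (see, for example, [3]). Theorems 6 and 7 of [6] state that the barrier parameter can be reduced from $\mu^0$ to $\epsilon$ in a number of Newton steps bounded by $\ln(\mu^0/\epsilon)$ times a polynomial in the dimensions.

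Our purpose is to find out how good such a bound can be. We prove three results.

1. There are SLP's with simple recourse, $n+1$ first-stage variables and $O(n)$-bit coefficients on which following the central path from $\mu^0$ to $\mu^0/10$ takes at least $2^{n-2}$ segments (Theorem 3). Here following means that the second-stage slacks stay below a constant multiple of their central values. The search directions are arbitrary.

2. If the first stage is bounded and the recourse is complete, a short step algorithm with exact Hessians and a well-centered starting point needs $\ln(\mu^0/\epsilon)+\sqrt{\Lambda/\epsilon}$ steps, up to a polynomial in the dimensions (Theorem 2). Here $\Lambda$ is the cost of a recourse action that compensates for any change of the first-stage decision. On the SLP's above the bound is $O(n^22^n)$. So the exponent $1/2$ cannot be lowered for path following.

3. There is a fixed SSDP with two first-stage variables and two realizations on which the error after $N$ feasible Newton steps is $\Omega(N^{-7})$ (Theorem 4). No proximity to the central path is assumed. The step sizes must be bounded and the barrier parameters must lie below a fixed threshold, but both are otherwise arbitrary. In particular, the bounds on Newton steps in [6, Theorems 6 and 7] are false.

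Exponential lower bounds for path following have been proved by Allamigeon, Benchimol, Gaubert and Joswig [1] for the logarithmic barrier, and in [2, 18] for general self-concordant barriers. We take from [1, 2] the idea of counting segments in a multiplicative neighborhood of the central path. Those methods are polynomial in the input length, and the examples have exponentially long inputs. Our inputs have polynomial length.

Our first example uses repeated folding, as in Ben-Tal and Nemirovski [7] and Yarotsky [16]. Buchheim [8] has recently used folding to prove hardness results for SLP's. Our second example traps the iterates near a curved boundary, an effect that Powell [14] found in Karmarkar's algorithm. Bounds involving powers of $1/\epsilon$ are known for inverse barriers [9] and for approximate regularization paths [10]. We know of no earlier lower bound on the number of iterations of volumetric barrier decomposition.

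We use the notation of [6], and result numbers refer to its technical report version. For symmetric matrices, $U\bullet V:=\operatorname{trace}(UV)$, and $\|\cdot\|_F$ is the Frobenius norm. The SSDP with $K$ realizations is

$$
\text{minimize }\ \varphi(y):=b^{\mathsf T}y+\sum_{k=1}^K Q^{(k)}(y)\quad\text{subject to }\ S_1(y):=\sum_{i=1}^{m_1}y_iA_i-C\succeq0, \tag{1}
$$

where $Q^{(k)}(y)$ is the optimal value of

$$
\text{minimize }\ (d^{(k)})^{\mathsf T}x\quad\text{subject to }\ S_2^{(k)}(y,x):=\mathcal W^{(k)}y+\mathcal T^{(k)}x-D^{(k)}\succeq0. \tag{2}
$$

Here $\mathcal W^{(k)}y:=\sum_{i=1}^{m_1}y_iW_i^{(k)}$ and $\mathcal T^{(k)}x:=\sum_{i=1}^{m_2}x_iT_i^{(k)}$. The matrices are symmetric, of order $n_1$ in (1) and $n_2$ in (2). The probabilities have been absorbed into the vectors $d^{(k)}$.

Known results are collected in §2. In §3 we formulate the barrier problem and solve two scalar recourse problems. In §4 we establish a weakened form of self-concordance, which leads to the algorithm of §5. The three complexity bounds are proved in §6.

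## 2 Preliminaries

Let $T_1,\dots,T_m$ be linearly independent symmetric matrices of order $n$. For $S\succ0$ define

$$V(S):=\tfrac12\ln\det\big[\operatorname{trace}(S^{-1}T_iS^{-1}T_j)\big]_{i,j=1}^m .$$

For symmetric $B$ write $\bar B:=S^{-1/2}BS^{-1/2}$. Let $U_1,\dots,U_m$ be an orthonormal basis of the span of the $\bar T_i$, and put

$$\Sigma:=\sum_{i=1}^mU_i^2,\qquad q(B):=\operatorname{trace}(\bar B\Sigma\bar B).$$

The matrix $\Sigma$ does not depend on the basis. Hence every $X$ in the span of the $T_i$ satisfies

$$\bar X^2\preceq\|\bar X\|_F^2\,\Sigma,\qquad\text{and so}\qquad\|\bar X\bar B\|_F\le\|\bar X\|_F\sqrt{q(B)}. \tag{3}$$

**Proposition 1** ([5], [6]). *For every symmetric $B$,*

$$DV[B]=-\Sigma\bullet\bar B,\qquad \frac1m(DV[B])^2\le q(B)\le D^2V[B,B],\qquad |D^3V[B,B,B]|\le30\|\bar B\|_F\,q(B).$$

*For $c\ge225\sqrt n$, the function $x\mapsto cV(\sum_ix_iT_i-D)$ is a self-concordant barrier with parameter $cm$.*

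This is due to Anstreicher [5]. His computations are extended to directions $B$ outside the span of the $T_i$ in [6, Propositions 5, 9, 10 and (36), (37)]. That part of [6] is not affected by our examples.

We call a convex function $f$ on an open convex set *standard* if its Hessian is positive definite, it tends to infinity at the boundary, and $|D^3f(y)[\xi,\xi,\xi]|\le2\|\xi\|_y^3$, where $\|\xi\|_y^2:=D^2f(y)[\xi,\xi]$.

**Proposition 2** ([12, §4.1], [13, Chapter 2 and Appendix 1]). *Let $f$ be standard, let $\Delta y$ be its Newton direction at $y$, and let $\lambda(y):=\|\Delta y\|_y$.*

1. *If $\|\xi\|_y<1$, then $y+\xi$ is in the domain, and $\|\xi\|_{y+\theta\xi}\le\|\xi\|_y/(1-\theta\|\xi\|_y)$ for $0\le\theta\le1$.*
2. *If $\lambda:=\lambda(y)<1$, then $\lambda(y+\Delta y)\le\lambda^2/(1-\lambda)^2$, and $f$ has a minimizer $y^*$ with $\|y^*-y\|_y\le\lambda/(1-\lambda)$.*
3. *If a symmetric trilinear form satisfies $|H[\xi,\xi,\xi]|\le\|\xi\|^3$ for all $\xi$ in a Euclidean space, then $|H[\xi_1,\xi_2,\xi_3]|\le\|\xi_1\|\|\xi_2\|\|\xi_3\|$.*

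## 3 The Volumetric Barrier Problem

### 3.1 Formulation

Let $\mathcal F_1:=\{y:S_1(y)\succ0\}$. Let $\mathcal F_0$ be the set of $y\in\mathcal F_1$ for which every problem (2) is strictly feasible. The following hypotheses, which are those needed in [6], are in force throughout.

**Assumption 1.** The set $\mathcal F_0$ is nonempty. The $A_i$ are linearly independent, and so are the $T_i^{(k)}$ for each $k$. For $y\in\mathcal F_0$, each problem (2) has a nonempty compact set of minimizers.

The volumetric barriers are

$$V_1:=\tfrac12\ln\det\nabla^2_{yy}(-\ln\det S_1),\qquad V_2^{(k)}:=\tfrac12\ln\det\nabla^2_{xx}(-\ln\det S_2^{(k)}).$$

Given $c_1,c_2>0$ and $\mu>0$, define on $\mathcal F_0$

$$
\rho_k(\mu,y):=\min_x\big\{(d^{(k)})^{\mathsf T}x+\mu c_2V_2^{(k)}(y,x)\big\},\qquad
\eta(\mu,y):=b^{\mathsf T}y+\sum_{k=1}^K\rho_k(\mu,y)+\mu c_1V_1(y). \tag{4}
$$

The choice in [6] is $c_1=225\sqrt{n_1}$ and $c_2=225n_2^{3/2}$. The probabilities multiply $V_2^{(k)}$ in [6, (11)] but not in [6, (28)]. In our examples the realizations are equally likely and $c_2$ is arbitrary, so both conventions are covered.

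The minimizer $\bar x^{(k)}(\mu,y)$ in (4) is the central point of a problem with a self-concordant barrier and a compact optimal set. It therefore exists and is unique, and it is smooth by the implicit function theorem. By Proposition 1, $V_2^{(k)}$ is jointly convex in $(y,x)$, so $\eta(\mu,\cdot)$ is strictly convex. Its minimizers $y(\mu)$ form the *central path*. Dropping $k$, we have at $(y,\bar x)$

$$
\nabla_y\rho=\mu c_2\nabla_yV_2,\qquad
\nabla^2_{yy}\rho=\mu c_2\big(\nabla^2_{yy}V_2-\nabla^2_{yx}V_2\,[\nabla^2_{xx}V_2]^{-1}\nabla^2_{xy}V_2\big). \tag{5}
$$

The last term of (5) is missing from [6, (27), (28)]. We call the matrix obtained from $\nabla^2_{yy}\eta$ by omitting these terms the *frozen Hessian*. The Newton direction and decrement are

$$\Delta y(\mu,y):=-H^{-1}\nabla_y\eta,\qquad\delta(\mu,y):=\sqrt{\Delta y^{\mathsf T}H\Delta y/\mu}.$$

We take $H=\nabla^2_{yy}\eta$, except in §6.3, where the frozen Hessian is also allowed.

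**Definition 1.** For $R\ge1$, let $\mathcal N_R(\mu)$ be the set of $y\in\mathcal F_1$ such that, for each $k$, some $x$ satisfies

$$0\preceq S_2^{(k)}(y,x)\preceq R\,S_2^{(k)}\big(y(\mu),\bar x^{(k)}(\mu,y(\mu))\big).$$

An *$R$-path from $\mu^0$ to $\epsilon$* is a continuous curve in $\bigcup_{0<\mu\le\mu^0}\mathcal N_R(\mu)$, made of finitely many polynomial arcs, that joins $y(\mu^0)$ to $y(\mu)$ for some $\mu\le\epsilon$. Its *degree* is the sum of the degrees of its arcs.

The degree of a polygonal path is its number of segments. Each $\mathcal N_R(\mu)$ is convex and contains $y(\mu)$. So starting and ending elsewhere in the first and last neighborhoods saves at most two segments.

### 3.2 Two scalar recourse problems

Our examples use the problems of minimizing $Mx$ subject to $x\ge\max\{0,-u\}$, and subject to $0\le x\le t$. Fix $M,\mu>0$ and put $h:=c_2\mu/M$. The smoothed values are

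$$
\begin{aligned}
\rho(u)&:=\min_{x>\max\{0,-u\}}\Big\{Mx+\tfrac{c_2\mu}2\ln\big(x^{-2}+(x+u)^{-2}\big)\Big\},\\
\psi(t)&:=\min_{0<x<t}\Big\{Mx+\tfrac{c_2\mu}2\ln\big(x^{-2}+(t-x)^{-2}\big)\Big\}.
\end{aligned}
$$

**Lemma 1.** *The function $z:=-\rho'(u)$ has range $(0,M)$. If $z<M/2$, then the minimizer satisfies $\bar x\le h$ and $\bar x+u\le h(M/z)^{1/3}$.*

*Proof.* Write $\bar x+u=r\bar x$. The stationarity condition and (5) give

$$\bar x=h\,\frac{r^3+1}{r^3+r},\qquad z=\frac M{r^3+1}.$$

Every $r>0$ occurs, namely for $u=(r-1)\bar x$. If $z<M/2$, then $1<r<(M/z)^{1/3}$, and both bounds follow. □

**Lemma 2.** *Let $z:=-\psi'(t)$, and let $\chi$ be either $\psi''(t)$ or its frozen counterpart. Then*

$$0<zt\le c_2\mu,\qquad zt^3\le\frac{4(c_2\mu)^3}{M^2},\qquad\frac zt\le\chi\le\frac{6z}t .$$

*Moreover, $zt/(c_2\mu)\to1$ as $z/M\to\infty$.*

*Proof.* Write $t-\bar x=r\bar x$. Stationarity gives $r>1$ and

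$$\bar x=h\Big(1-\frac{r+1}{r^3+r}\Big),\qquad z=\frac M{r^3-1},\qquad zt=c_2\mu\,\frac{r+1}{r^3+r}.$$

This proves the first bound and the limit. The second bound follows from $t\le(r+1)h$ and $(r+1)^3\le4(r^3+r)$.

As $r$ increases, $t=(r+1)\bar x$ increases and $zt$ decreases. Hence $\psi''\ge z/t$. The frozen second derivative is at least $\psi''$ by (5). It equals $z\,(3-2/(1+r^2))/(t-\bar x)$, which is at most $6z/t$ because $t-\bar x>t/2$. □

A constraint at distance $t\gg h$ thus receives a multiplier of order $\mu h^2/t^3$, where a logarithmic barrier would give $\mu/t$. This is what invalidates [6, Proposition 6]. For the problem of Lemma 1 and $B=\operatorname{diag}(0,1)$, the ratio $q(B)/\|\bar B\|_F^2$ equals $1/(1+r^2)$, which has no positive lower bound.

## 4 Characteristics of $\eta$

In this section we suppose that $c_1\ge225\sqrt{n_1}$ and $c_2\ge1$, and we make

**Assumption 2.** The set $\mathcal F_1$ is bounded. There are $\Lambda\ge0$ and vectors $e^{(k)}$ such that, for each $k$,

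$$(d^{(k)})^{\mathsf T}e^{(k)}\le\Lambda,\qquad\mathcal T^{(k)}e^{(k)}+\mathcal W^{(k)}(y'-y)\succeq0\quad\text{for all }y,y'\in\mathcal F_1 .$$

Such a $\Lambda$ exists whenever $\mathcal F_1$ is bounded and the recourse is complete, that is, the range of each $\mathcal T^{(k)}$ contains a positive definite matrix. Assumption 2 implies that $\mathcal F_0=\mathcal F_1$. We put

$$\nu:=c_1m_1+Kc_2m_2,\qquad\kappa=\kappa(\mu):=15\sqrt{n_2(1+2\Lambda/\mu)} .$$

### 4.1 Self-concordance with a factor depending on $\mu$

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $c_1\ge225\sqrt{n_1}$ and $c_2\ge1$. Then $\kappa(\mu)^2\eta(\mu,\cdot)/\mu$ is standard on $\mathcal F_1$ for every $\mu>0$.*

The proof rests on one intermediate result. Let $w:=(y,x^{(1)},\dots,x^{(K)})$ and $g:=(b,d^{(1)},\dots,d^{(K)})$, and define

$$G(w):=c_1V_1(y)+c_2\sum_{k=1}^KV_2^{(k)}(y,x^{(k)}),\qquad\|\zeta\|^2:=D^2G(w)[\zeta,\zeta].$$

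For $\zeta=(\xi,\zeta^{(1)},\dots,\zeta^{(K)})$, let $B_k:=\mathcal W^{(k)}\xi+\mathcal T^{(k)}\zeta^{(k)}$ and $\alpha:=(c_1D^2V_1[\xi,\xi])^{1/2}$. Proposition 1 and the Cauchy–Schwarz inequality give

$$\alpha^2+c_2\sum_kq(B_k)\le\|\zeta\|^2,\qquad|DG[\zeta]|\le\sqrt\nu\,\|\zeta\|. \tag{6}$$

We write $w(\mu,y)$ for the point with $x^{(k)}=\bar x^{(k)}(\mu,y)$ for all $k$.

**Proposition 3.** *At $w(\mu,y)$ we have $\|\bar B_k\|_F\le\kappa\|\zeta\|/15$ for all $\zeta$ and $k$.*

*Proof.* Drop $k$. Put $E:=\mathcal Te\succeq0$, $W:=\mathcal W\xi$, $X:=B-W$ and $q:=q(B)$.

We first bound $\bar E$. Stationarity of $\bar x$ in the direction $e$ gives $\Sigma\bullet\bar E=d^{\mathsf T}e/(c_2\mu)\le\Lambda/\mu$. By (3) and the power mean inequality,

$$\|\bar E\|_F^2\,(\Sigma\bullet\bar E)\ge\operatorname{trace}\bar E^3\ge\|\bar E\|_F^3/\sqrt{n_2}.$$

Hence

$$\|\bar E\|_F\le\sqrt{n_2}\,\Lambda/\mu. \tag{7}$$

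By Proposition 2 applied to $c_1V_1$, we have $y\pm\xi/\alpha'\in\mathcal F_1$ for all $\alpha'>\alpha$. Assumption 2 then gives $-\alpha E\preceq W\preceq\alpha E$. So $\bar W=\alpha\bar E^{1/2}J\bar E^{1/2}$ for some $J$ with $-I\preceq J\preceq I$.

Every symmetric $Y$ satisfies $\|\bar E^{1/2}Y\bar E^{1/2}\|_F^2=\operatorname{trace}(\bar EY\bar EY)\le\|\bar EY\|_F^2$. Taking $Y=J$ and $Y=\bar B$, and using (3), we obtain

$$\|\bar W\|_F\le\alpha\|\bar E\|_F,\qquad\bar B\bullet\bar W\le\alpha\sqrt{n_2}\,\|\bar E\bar B\|_F\le\alpha\sqrt{n_2q}\,\|\bar E\|_F .$$

Since $X$ lies in the range of $\mathcal T$, (3) also gives

$$\bar B\bullet\bar X\le\sqrt{n_2}\,\|\bar X\bar B\|_F\le\sqrt{n_2q}\,\big(\|\bar B\|_F+\alpha\|\bar E\|_F\big).$$

Add the two inner products and use $\sqrt{n_2q}\,\|\bar B\|_F\le(n_2q+\|\bar B\|_F^2)/2$. With (7) and (6) this yields

$$\|\bar B\|_F^2\le n_2q+4\alpha\sqrt{n_2q}\,\|\bar E\|_F\le n_2\big(q+4\alpha\sqrt q\,\Lambda/\mu\big)\le n_2(1+2\Lambda/\mu)\|\zeta\|^2 .\qquad\square$$

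*Proof of Theorem 1.* Propositions 1 and 3 and (6) show that, at $w(\mu,y)$,

$$|D^3G[\zeta,\zeta,\zeta]|\le2\alpha^3+2\kappa\|\zeta\|\,c_2\sum_kq(B_k)\le2\kappa\|\zeta\|^3. \tag{8}$$

Let $F:=\eta/\mu$ and $\hat\xi:=D_yw(\mu,y)[\xi]$. Call a direction *vertical* if its $y$-component is zero. For vertical $\zeta$, the stationarity condition and its derivative in $y$ read

$$g^{\mathsf T}\zeta/\mu+DG[\zeta]=0,\qquad D^2G[\hat\xi,\zeta]=0. \tag{9}$$

All derivatives of $\hat\xi$ are vertical. Therefore

$$DF[\xi]=g^{\mathsf T}\hat\xi/\mu+DG[\hat\xi],\qquad D^2F[\xi,\xi]=\|\hat\xi\|^2,\qquad D^3F[\xi,\xi,\xi]=D^3G[\hat\xi,\hat\xi,\hat\xi]. \tag{10}$$

By (8), $\kappa^2F$ satisfies the required inequality, and by (6) its Hessian is positive definite. Each $\rho_k$ is convex on the bounded set $\mathcal F_1$, hence bounded below. So $F$ tends to infinity at the boundary, because $V_1$ does. □

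### 4.2 Dependence on the barrier parameter

Let a dot denote differentiation with respect to $s:=-\ln\mu$, with $y$ fixed.

**Lemma 3.** *Wherever $\delta>0$, we have $\dot\delta\le(1+\kappa\sqrt\nu)\,\delta+\sqrt\nu$.*

*Proof.* The direction $\dot w$ is vertical. Differentiating the first equation of (9) gives $D^2G[\dot w,\zeta]=DG[\zeta]$ for vertical $\zeta$. So $\|\dot w\|\le\sqrt\nu$ by (6). From (9) and (10),

$$D\dot F[\xi]=DF[\xi]-DG[\hat\xi],\qquad D^2\dot F[\xi,\xi]=D^3G[\hat\xi,\hat\xi,\dot w].$$

Take $\xi=\Delta y$, so that $\|\hat\xi\|=\delta$ and $DF[\xi]=-\delta^2$. By (6), (8) and Proposition 2(3),

$$2\delta\dot\delta=-2D\dot F[\xi]-D^2\dot F[\xi,\xi]\le2\delta^2+2\sqrt\nu\,\delta+2\kappa\sqrt\nu\,\delta^2.\qquad\square$$

## 5 A Short Step Algorithm

Algorithm A differs from the short step algorithm of [6] in two ways. It uses the exact Hessian (5), which can still be computed one realization at a time. It also divides the proximity threshold and the decrease of $\ln\mu$ by $\kappa(\mu)$. Scaling the proximity measure by a local factor is familiar from volumetric methods for linear programming [4].

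---

**Algorithm A** Short step volumetric barrier decomposition

**Require:** $0<\epsilon<\mu^0$, and $y^0\in\mathcal F_1$ with $\kappa(\mu^0)\,\delta(\mu^0,y^0)\le1/10$.

$y:=y^0$, $\mu:=\mu^0$
**while** $\mu>\epsilon$ **do**
  $\mu:=\mu\exp\big(-1/(16\sqrt\nu\,\kappa(\mu))\big)$
  compute $\bar x^{(k)}(\mu,y)$ for $k=1,2,\dots,K$
  $y:=y+\Delta y(\mu,y)$, using (5)
**end while**

---

## 6 Complexity Analysis

### 6.1 An upper bound for Algorithm A

**Theorem 2.** *Under the hypotheses of Theorem 1, Algorithm A stops after at most*

$$1+240\sqrt{n_2\nu}\,\Big(\ln\frac{\mu^0}\epsilon+2\sqrt{\frac{2\Lambda}\epsilon}\Big)$$

*Newton steps, at a point whose objective value is within $2\nu\epsilon$ of optimal. Its trajectory, with one segment added at each end, is a $2$-path from $\mu^0$ to $\epsilon$.*

*Proof.* The decrement of the standard function $\kappa^2F$ is $\lambda:=\kappa\delta$. Suppose that $\lambda\le1/10$ when an iteration begins. Since $\dot\kappa\le\kappa/2$ and $\kappa\sqrt\nu\ge1$, Lemma 3 gives

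$$\dot\lambda\le\kappa\sqrt\nu\,\big(1+\tfrac52\lambda\big)\le\tfrac32\kappa\sqrt\nu\qquad\text{when }0<\lambda\le\tfrac15 .$$

During the update of $\mu$, $\kappa$ grows by a factor of at most $e^{1/32}<16/15$. So $\lambda$ grows by less than $1/10$. By Proposition 2, the Newton step is feasible and reduces $\lambda$ from at most $1/5$ to at most $1/16$.

Each update covers an interval of $s$ over which $16\sqrt\nu\int\kappa\,ds\ge1$. The bound on the number of steps follows from

$$\int_\epsilon^{\mu^0}\kappa(\mu)\,\frac{d\mu}\mu\le15\sqrt{n_2}\,\Big(\ln\frac{\mu^0}\epsilon+2\sqrt{\frac{2\Lambda}\epsilon}\Big).$$

Now let $(\mu,y)$ satisfy $\lambda\le1/5$. Both $y(\mu)$ and the Newton point lie within distance $1/4$ of $y$ in the local norm of $\kappa^2F$ at $y$. By Proposition 2(1), the segments from $y$ to these points have length at most $\ln(4/3)$ in the Hessian metric of $\kappa^2F$. By Proposition 3, each $S_2^{(k)}$ changes along them by a factor of at most $(4/3)^{1/15}$ in the semidefinite order. So both segments lie in $\mathcal N_2(\mu)$, which proves the last claim.

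It remains to bound the error. Write $w:=w(\mu,y)$ and $w^*:=w(\mu,y(\mu))$. Convexity of $F$ and (6) give

$$\frac{g^{\mathsf T}(w-w^*)}\mu=F(y)-F(y(\mu))+G(w^*)-G(w)\le\frac1{20\kappa^2}+\frac{\sqrt\nu\,\ln(4/3)}\kappa\le\nu .$$

By (6), $e^{-G/\nu}$ is concave. Hence $g^{\mathsf T}(w^*-w')=\mu DG(w^*)[w'-w^*]\le\mu\nu$ for every strictly feasible $w'$, and by continuity for every feasible $w'$. Since $\varphi(y)\le g^{\mathsf T}w$, the error is at most $2\nu\mu$. □

### 6.2 A lower bound for path following

Fix $n\ge3$, $R\ge1$ and arbitrary $c_1,c_2>0$. Put

$$\bar c:=\max\{1,c_2/c_1\},\qquad M:=\big\lceil45\,n\,4^n(\bar cR)^{3/2}\big\rceil,\qquad\omega:=\frac1{8n^2},$$

and let $a_j:=2^{-j}$ and $L_j:=3\omega a_j(n-j+1)$ for $1\le j\le n+1$.

The problem $\mathrm P_n$ has first-stage variables $y_0,\dots,y_n$, with constraints $|y_0|\le1$ and $|y_j|\le8n$ for $j\ge1$. Their costs are

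$$b_0:=-\tfrac12,\qquad b_j:=2\omega a_j+L_{j+1}\quad(1\le j\le n).$$

There are $K=2n$ equally likely realizations $(j,\pm)$, $1\le j\le n$. Their second-stage problems are

$$\text{minimize }Mx\quad\text{subject to }\ x\ge0,\ \ x+u_j^\pm(y)\ge0,\qquad u_j^\pm(y):=y_j+a_j\mp y_{j-1}.$$

This is an SLP with simple recourse, with $m_2=1$ and $n_2=2$. Its coefficients have $O(n+\ln(\bar cR))$ bits. Assumptions 1 and 2 hold, with $e^{(k)}=32n$ and $\Lambda=32nM$.

**Theorem 3.** *For $\mathrm P_n$, with $\mu^0:=1/c_1$ and any $\epsilon\le\mu^0/10$, every $R$-path from $\mu^0$ to $\epsilon$ has degree at least $2^{n-2}$.*

We shall show that the neighborhoods lie along the graph of a sawtooth function. On $[-1,1]$ define $\Phi_0(\sigma):=\sigma$ and $\Phi_j:=|\Phi_{j-1}|-a_j$. By induction, for $j\ge1$ the function $\Phi_j$ takes the values $a_j$ and $-a_j$ alternately at the multiples of $2^{1-j}$, and it is affine in between.

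**Lemma 4.** *Let $0<\tau:=c_1\mu\le1$. Then every $y\in\mathcal N_R(\mu)$ satisfies*

$$|y_j-\Phi_j(y_0)|<a_n\qquad(1\le j\le n). \tag{11}$$

*Moreover, $y_0(\mu)<1/4$ if $\tau=1$, and $y_0(\mu)>3/4$ if $\tau\le1/10$.*

*Proof.* Up to a constant, $V_1(y)=v(y_0)+\sum_{j\ge1}v(y_j/(8n))$, where

$$v(\sigma):=\tfrac12\ln\big((1-\sigma)^{-2}+(1+\sigma)^{-2}\big),\qquad v'(\sigma)=\frac{\sigma(3+\sigma^2)}{1-\sigma^4}.$$

We first study a truncated problem. Let $v_j(\sigma):=v(\sigma/(8n))$ for $|\sigma|\le2a_j$, and extend $v_j$ to $\mathbb R$ by its tangent lines at $\pm2a_j$. Since $|v'(\sigma)|\le4|\sigma|$ for $|\sigma|\le1/2$, we have $|v_j'|\le\omega a_j$. On $(-1,1)\times\mathbb R^n$ define

$$\tilde\eta(y):=b^{\mathsf T}y+\tau v(y_0)+\tau\sum_{j=1}^nv_j(y_j)+\sum_{j,\pm}\rho\big(u_j^\pm(y)\big).$$

We have $b_jy_j=\frac12b_j(u_j^++u_j^-)-b_ja_j$. The convex function $\rho(u)+\frac12b_ju$ is bounded below by Lemma 1. Each $v_j$ is coercive, and $v$ tends to infinity at $\pm1$. So $\tilde\eta$ has a minimizer $\tilde y$.

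Put $z_j^\pm:=-\rho'(u_j^\pm(\tilde y))>0$ and $z_{n+1}^\pm:=0$. The stationarity conditions are

$$\tau v'(\tilde y_0)=\tfrac12-z_1^++z_1^-,\qquad z_j^++z_j^-=b_j+\tau v_j'(\tilde y_j)+z_{j+1}^+-z_{j+1}^-\quad(j\ge1). \tag{12}$$

Since $L_{n+1}=0$ and $b_j+\omega a_j+L_{j+1}=L_j$, downward induction on $j$ gives

$$\omega a_j\le z_j^++z_j^-\le L_j\le L_1=\frac3{16n}\le\frac1{16}. \tag{13}$$

Lemma 1 now applies, with $h\le\bar c/M$. Define

$$\ell_j:=\frac{\bar c}M\Big(\frac{2M}{\omega a_j}\Big)^{1/3}=\bar c\,\Big(\frac{16n^22^j}{M^2}\Big)^{1/3}.$$

At $\tilde y$ we have $\bar x_j^\pm\le h\le\ell_j$ for both signs. For the sign with the larger multiplier we also have $\bar x_j^\pm+u_j^\pm\le\ell_j$. The choice of $M$ gives

$$R\sum_{j=1}^n\ell_j<5R\ell_n<a_n .$$

Let $y$ be any point with $|y_0|<1$ that has nonnegative second-stage slacks at most $R$ times those at $\tilde y$. Then both numbers $u_j^\pm(y)$ are at least $-R\ell_j$, and one of them is at most $R\ell_j$. Their minimum is $y_j+a_j-|y_{j-1}|$, so

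$$\big|\,y_j-(|y_{j-1}|-a_j)\big|\le R\ell_j .$$

By induction $|y_j-\Phi_j(y_0)|\le R(\ell_1+\dots+\ell_j)$, and $y$ satisfies (11).

In particular $\tilde y$ satisfies (11), so $|\tilde y_j|<2a_j$ for $j\ge1$. Thus $\tilde\eta$ and $\eta(\mu,\cdot)$ differ by a constant near $\tilde y$, and $\tilde y=y(\mu)$ by strict convexity. This proves the first claim.

Finally, (12) and (13) give $7/16\le\tau v'(y_0(\mu))\le9/16$. The second claim follows because $v'$ is increasing, $v'(1/4)>3/4$ and $v'(3/4)<4$. □

*Proof of Theorem 3.* By Lemma 4, the coordinate $y_0$ of an $R$-path passes through all $2^{n-2}+1$ multiples of $2^{1-n}$ in $[1/4,3/4]$. Consider the first time at which it reaches each of them. By (11), $y_n$ is nonzero at these times and its signs alternate.

Between each two consecutive times take the first zero of $y_n$. It is a zero of the polynomial that represents $y_n$ just before it, and this polynomial is not identically zero. An arc of degree $p$ therefore accounts for at most $p$ of these $2^{n-2}$ zeros. □

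**Corollary 1.** *Let $c_1,c_2$ be as in [6], and fix $R\ge2$. For $\mathrm P_n$, the least degree of an $R$-path from $\mu^0=1/c_1$ to $\epsilon=\mu^0/10$ lies between $2^{n-2}$ and $O(n^22^n)$. Under Assumptions 1 and 2, the least degree admits no bound of the form*

$$\operatorname{poly}\big(m_1,m_2,n_1,n_2,K,\ln(\mu^0/\epsilon)\big)\,(1+\Lambda/\epsilon)^p\qquad\text{with }p<1/2.$$

*Proof.* Here $\bar c=1$, $\nu=O(n^{3/2})$ and $\Lambda/\epsilon=320\,n\,c_1M=O(n^{5/2}4^n)$. Apply Theorem 3, and Theorem 2 with $y^0=y(\mu^0)$. □

### 6.3 A lower bound without a neighborhood

The algorithms of [6] only test whether $\delta\le\beta$, and their iterates need not form an $R$-path. We now give a bound that applies to them directly.

For $M\ge1$, the problem $\mathrm S_M$ has $y\in\mathbb R^2$, $b=0$ and $S_1(y)=\operatorname{diag}(y_1,y_2)$. Its two equally likely second-stage problems are

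$$
\min\left\{x:\begin{pmatrix}x&y_2&0\\y_2&1&0\\0&0&1\end{pmatrix}\succeq0\right\},\qquad
\min\left\{Mx:\begin{pmatrix}y_2-x&y_1&0\\y_1&1&0\\0&0&x\end{pmatrix}\succeq0\right\}.
$$

Put $t:=y_2-y_1^2$. Then $\mathcal F_0=\{y:y_1>0,\ t>0\}$, and Assumption 1 holds. The optimal value is $0$, and $\varphi(y)=y_2^2>y_1^4$ on $\mathcal F_0$.

**Theorem 4.** *For all $c_1,c_2>0$ and $\Theta\ge1$ there is a constant $\Gamma$ with the following property. Let $M\ge1$, and let $y^0,\dots,y^N\in\mathcal F_0$ be iterates for $\mathrm S_M$ with*

$$y^{i+1}=y^i+\theta_i\,\Delta y(\mu^i,y^i),\qquad0\le\theta_i\le\Theta,\qquad0<\mu^i\le M^2/\Gamma,$$

*where each step uses either the exact or the frozen Hessian. Then*

$$N\ge\frac{M^{2/7}}\Gamma\Big((y_1^N)^{-4/7}-(y_1^0)^{-4/7}\Big)\ge\frac{M^{2/7}}\Gamma\Big(\varphi(y^N)^{-1/7}-(y_1^0)^{-4/7}\Big).$$

For fixed $M$ and $y^0$, the error is thus $\Omega(N^{-7})$. For a fixed starting point and a fixed, sufficiently small target error, the number of steps is exponential in the number of bits of $M$.

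To prepare the proof, we compute the Newton direction. The first realization has $V_2=-\ln(x-y_2^2)$, and the second is the problem of Lemma 2. With $\tau:=c_1\mu$, and up to a term independent of $y$,

$$\eta(\mu,y)=y_2^2-\tau\ln y_1-\tau\ln y_2+\psi(t).$$

With $z$ and $\chi$ as in Lemma 2, and $\nabla t=(-2y_1,1)^{\mathsf T}$, we have

$$
\nabla_y\eta=\begin{pmatrix}2y_1z-\tau/y_1\\2y_2-\tau/y_2-z\end{pmatrix},\qquad
H=\begin{pmatrix}2z+\tau/y_1^2&0\\0&P+\tau/y_2^2\end{pmatrix}+\chi\,\nabla t\,\nabla t^{\mathsf T}. \tag{14}
$$

Here $P=2$ for the exact Hessian, and $P=2+4y_2^2/(c_2\mu)$ for the frozen one. Put $\Delta t:=\Delta y_2-2y_1\Delta y_1$ and $\hat z:=z-\chi\Delta t$. The Newton equations become

$$\Big(2z+\frac\tau{y_1^2}\Big)\Delta y_1=\frac\tau{y_1}-2y_1\hat z,\qquad\Big(P+\frac\tau{y_2^2}\Big)\Delta y_2=\hat z-2y_2+\frac\tau{y_2}. \tag{15}$$

**Lemma 5.** *There is $\Gamma_1=\Gamma_1(c_1,c_2,\Theta)$ such that the following holds for all $\mu>0$. If $y$ and $y^+=y+\theta\Delta y(\mu,y)$ lie in $\mathcal F_0$, with $0\le\theta\le\Theta$ and $y_1^+=(1-\ell)y_1$ for some $\ell>0$, then*

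$$\ell^7\le\Gamma_1M^{-2}\min\{\mu^2y_1^{-4},\ y_1^4\}.$$

*Proof.* We write $\lesssim$ for inequality up to a factor depending only on $c_1,c_2,\Theta$. Note that $\ell<1$. Since $\Delta y_1<0$, (15) gives $\hat z>\tau/(2y_1^2)>0$. Hence, by Lemma 2,

$$\Delta y_2<\Delta t<z/\chi\le t<y_2. \tag{16}$$

Feasibility of $y^+$ gives $t+\theta\Delta t-\ell^2y_1^2>0$. Therefore

$$-\theta\Delta t<t,\qquad\ell^2y_1^2<(1+\Theta)\,t. \tag{17}$$

The first of these inequalities gives $\theta\hat z\le\Theta z+\chi t\le(\Theta+6)z$. By (15) and Lemma 2,

$$\ell=-\frac{\theta\Delta y_1}{y_1}\le\frac{2\theta\hat z\,y_1^2}\tau\lesssim\frac{\mu^2y_1^2}{M^2t^3}. \tag{18}$$

The second inequality in (17) now yields $\ell^7\lesssim\mu^2/(M^2y_1^4)$.

For the other bound, use (16) in the second equation of (15):

$$\frac{c_1\mu}{2y_1^2}<\hat z<(2+P)\,y_2\le4y_2+\frac{4y_2^3}{c_2\mu}.$$

So either $\mu\lesssim y_1^2y_2$ or $\mu^2\lesssim y_1^2y_2^3$. Since $y_1^2<y_2$, the latter holds in both cases. By (17), $y_2/t=1+y_1^2/t\le(2+\Theta)/\ell^2$. Substituting in (18) gives $\ell\lesssim y_1^4/(M^2\ell^6)$. □

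*Proof of Theorem 4.* Let $\Gamma:=\max\{2^7\Gamma_1,\,2\Gamma_1^{1/7}\}$ and $\Pi(y):=M^{2/7}y_1^{-4/7}$. A step that does not decrease $y_1$ does not increase $\Pi$.

For any other step, the geometric mean of the two bounds in Lemma 5 gives $\ell^7\le\Gamma_1\mu/M^2\le2^{-7}$. So $\ell\le1/2$. The second bound gives $\ell\,\Pi(y)\le\Gamma_1^{1/7}$. Hence

$$\Pi(y^+)=(1-\ell)^{-4/7}\,\Pi(y)\le(1+2\ell)\,\Pi(y)\le\Pi(y)+\Gamma .$$

Summing over the $N$ steps completes the proof. □

It remains to check that the stopping test of [6] cannot be met early. The central path of $\mathrm S_M$ exists: the sublevel sets of $\eta(\mu,\cdot)$ are compact, because $y_1^2<y_2$, $\psi$ is bounded below, and $\psi(t)\to\infty$ as $t\to0$.

**Corollary 2.** *Fix $M\ge1$, $\mu^0\le M^2/\Gamma$, $\gamma\in(0,1)$ and $0<\beta\le\sqrt{c_2/7}$. Run Algorithm 1 of [6] on $\mathrm S_M$ from $y(\mu^0)$, with step sizes at most $\Theta$ and either Hessian. If the run stays in $\mathcal F_0$ and terminates, then it takes $\Omega(\epsilon^{-4/49})$ Newton steps as $\epsilon\to0$.*

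*Proof.* The algorithm ends at a point with $\delta(\mu,y)\le\beta$ for some $\mu<\epsilon/\gamma$. By Theorem 4 it suffices to show that, for small $\mu$, this forces $y_1<\mu^{1/7}$.

Suppose instead that $\delta\le\beta$ and $y_1\ge\mu^{1/7}$ along a sequence with $\mu\to0$. Then $y_2^2/\mu\to\infty$ and $y_2^3/\mu\to\infty$. For every $\xi$,

$$(\xi^{\mathsf T}\nabla_y\eta)^2\le\beta^2\mu\,\xi^{\mathsf T}H\xi. \tag{19}$$

Take $\xi=(y_1,2y_2)^{\mathsf T}$. By (14) and Lemma 2,

$$
\begin{aligned}
\xi^{\mathsf T}\nabla_y\eta&=4y_2^2-3\tau-2zt=(4+o(1))\,y_2^2,\\
\mu\,\xi^{\mathsf T}H\xi&=\mu\,(2zy_1^2+5\tau+4Py_2^2+4\chi t^2)\le2\mu zy_2+(16/c_2+o(1))\,y_2^4 .
\end{aligned}
$$

So (19) implies $z=\Omega(y_2^3/\mu)$. Thus $z\to\infty$ and $z/y_2\to\infty$, and Lemma 2 gives $zt/(c_2\mu)\to1$.

Now take $\xi=(0,1)^{\mathsf T}$. The left side of (19) is $(1+o(1))z^2$. Since $\mu\chi\le6\mu z^2/(zt)$, the right side is at most $(6\beta^2/c_2+o(1))z^2\le(6/7+o(1))z^2$. This is a contradiction. □

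The short step and long step parameters of [6] satisfy the hypotheses of Corollary 2, with $\Theta=1$. So neither algorithm is guaranteed to terminate in $O(\ln(\mu^0/\epsilon))$ Newton steps, even with a constant that depends on all the data.

## 7 Concluding Remarks

We have shown that no choice of the constants $c_1$ and $c_2$ gives the volumetric barrier of [6] the polynomial complexity stated there. For a bounded first stage and complete recourse, the worst-case cost of following its central path grows like $\sqrt{\Lambda/\epsilon}$, up to logarithms and polynomials in the dimensions. Full Newton steps attain this rate, and polynomial predictors of fixed degree cannot improve the exponent.

The difficulty lies in the barrier and not in the examples. The logarithmic barrier algorithms of [11, 17] handle both in $O(\sqrt{n_1+Kn_2}\,\ln(\mu^0/\epsilon))$ steps.

The exponent $1/2$ has been proved optimal only for methods that stay in the neighborhoods of Definition 1. Theorem 4 needs no neighborhood, but it does not cover unbounded line searches, its example does not satisfy Assumption 2, and we do not claim that its exponent is sharp. It would be interesting to know whether Newton methods that leave these neighborhoods can achieve an exponent below $1/2$ under Assumption 2.
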